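\documentclass[letterpaper,11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,booktabs,tabularx}
\usepackage[round,authoryear]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{lem}{Lemma}[section]
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{ass}{Assumption}
\theoremstyle{definition}
\newtheorem{rem}{Remark}[section]
\newcommand{\X}{\mathbf{X}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\eps}{\varepsilon}
\newcommand{\wh}{\widehat}
\newcommand{\cl}{\underline{c}}
\newcommand{\cu}{\overline{c}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\title{A Short Proof of Honest Inference\\ for High-Dimensional Linear Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
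\noindent Lim, Min, Tan and Wei (2026) showed that a ridge-regularized test built on the desparsified LASSO has asymptotically exact size for a bounded or diverging number of linear restrictions. Their theorem allows heteroskedastic errors with four moments and independent, marginally sub-Weibull covariate rows. We give a short, self-contained proof. It does not distinguish the two regimes, and it uses neither a central limit theorem nor consistency of the estimated quantile. The random design is handled by one Chernoff bound, the basic inequality of the LASSO and one matrix identity. The argument covers the fixed-design, random-design and conservative-LASSO versions of the theorem, and shows that several of their hypotheses can be dropped.
\end{abstract}

\section{Introduction}

Let
\begin{equation}
Y=\X\beta^0+\eps,
\end{equation}
where the $n\times p$ design $\X$ is fixed or random, $\beta^0$ is sparse, and $p$ may far exceed $n$. Given $\X$, the errors are independent and centered, with unequal variances $\sigma_i^2$. The problem is to test
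\begin{equation}
H_0:R\beta^0=q\qquad\text{vs.}\qquad H_1:R\beta^0\ne q
\end{equation}
for a given matrix $R\in\mathbb R^{r\times p}$ of rank $r$ with at most $m$ nonzero columns. Thus $r\le m$, and both numbers may depend on $n$.

\citet{LMTW}, henceforth LMTW, compare a quadratic form in the desparsified LASSO with a rescaled weighted chi-square quantile. Their main result, Theorem 4.2, states that for a wide class of random designs the null rejection probability tends to the nominal level, uniformly over the data generating process (DGP). Their Theorem 4.1 is the underlying statement for fixed designs, and their Theorem 4.3 is the version for the conservative LASSO. This paper proves all three.

\subsection{Contribution to the Literature}

The test and the theorems are due to LMTW. They build on the desparsified LASSO of \citet{ZZ}, \citet{VBRD} and \citet{JM}, and on the critical value of \citet{AS}. Our contribution is a simpler proof than that of LMTW, which is the only other proof we know. It rests on three observations.

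First, the centering, the scale and the quantile in the test can all be read off one $r\times r$ matrix $\wh V$. A single weighted $\ell_1$ bound on the squared residuals removes the effect of estimating $\beta^0$ from all three. The studentized statistic and the simulated reference variable are then close in law to the same Gaussian quadratic form. That form need not converge, so the behavior of $r$ is irrelevant.

Second, the three concentration statements needed for a random design are blocks of one statement about $U^\top\X/n$, with $U=[\X,\X\Theta,\eps]$ and $\Theta$ the precision matrix. This statement has a direct Chernoff proof if each product is cut off at a level that depends on its covariate factor.

Third, no oracle inequality is needed for the ordinary node-wise regressions. Their first-order conditions and a crude bound on their $\ell_1$ norms suffice.

Most of the individual tools are known. The closest precedent for the first observation is \citet{XZW}, who approximate the squared norm of an i.i.d.\ sample mean by a standardized chi-square mixture and calibrate it with a normalized plug-in covariance matrix. \citet{WX} treat non-identically distributed observations, using the same smooth metric as we do. \citet{LWZ} prove the validity of a bootstrap Anderson--Rubin test without separating regimes. The invariance principle behind such results goes back to \citet{Rotar}, and we prove it by Lindeberg replacement as in \citet{MOO}. Our anti-concentration bound is a special case of \citet{CW}, proved here by a standard Fourier argument; see \citet{ChK} for refined bounds. Passing a statistic through a distribution function is a familiar bootstrap device \citep{Beran}.

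On the design side, truncation followed by a Taylor bound is a standard route to heavy-tailed concentration \citep[e.g.][]{BMP}, and our LASSO lemma is textbook material \citep{BvdG}. The matrix identity adapts the entrywise analysis of the CLIME estimator by \citet{CLL}. \citet{VO} treat the debiased LASSO under polynomial moments by self-normalization, for i.i.d.\ data and a bounded number of coordinates. From LMTW we keep the reduction of random designs to high-level conditions, the elementary eigenvalue counts for the ridge parameter, and the way of showing that the conservative weights equal one off the support. Every tool that we use from these sources is proved below. Table~\ref{tab} compares the two proofs.

\begin{table}[ht]
\centering\footnotesize
\caption{Comparison of the Two Proofs}\label{tab}
\begin{tabularx}{\linewidth}{lXX}
\toprule
\textbf{Step}&\textbf{LMTW}&\textbf{This paper}\\
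\midrule
Bounded and diverging $r$&Two separate arguments&One argument\\
\addlinespace
Law of the statistic&Results of \citet{LWZ}, \citet{RV} and \citet{DKM}&Lindeberg replacement and one characteristic function\\
\addlinespace
Critical value&Eigenvalue perturbation, density lower bound, quantile consistency, conditional CLT&The same Gaussian vector for the true and estimated matrices\\
\addlinespace
Variance estimators&Termwise expansion of double sums&One weighted $\ell_1$ bound\\
\addlinespace
Concentration&Three theorems of \citet{KC}&One Chernoff bound\\
\addlinespace
Node-wise LASSO&Restricted eigenvalues, $\ell_1$ and $\ell_2$ rates, concentration of residual variances&One matrix identity\\
\bottomrule
\end{tabularx}
\end{table}

\subsection{Notation}

For matrices, $\|\cdot\|_2$, $\|\cdot\|_F$ and $\|\cdot\|_{\max}$ are the spectral, Frobenius and entrywise maximum norms. The $j$th column of $\X$ is $X_j$, and $\X_{-j}$ holds the other columns. The positive constants $\cl$ and $\cu$, and those hidden in $\lesssim$ and $\asymp$, depend neither on $n$ nor on the DGP. We abbreviate ``with probability approaching one'' to w.p.a.1. A condition holds \emph{uniformly} over classes $\Lambda_n$ of DGPs if it holds, with common constants, along every sequence of DGPs drawn from these classes.

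\subsection{Structure of the paper}

Section~\ref{sec:test} recalls the test and rewrites its rejection rule. Section~\ref{sec:quad} states three facts about quadratic forms, Section~\ref{sec:theory} states the size theorems, and Section~\ref{sec:concl} concludes. Appendices~\ref{app:conc}--\ref{app:aux} contain one lemma each, and Appendix~\ref{app:main} proves the results in the text. Appendices~\ref{app:conc}--\ref{app:node} are needed only for random designs.

\section{Test Statistic: Definition and Reformulation}\label{sec:test}

\subsection{The Estimators}

The LASSO $\wh\beta$ and the node-wise LASSOs $\wh\gamma_j$, $j\in[p]$, minimize respectively
\begin{equation}\label{eq:lasso}
\frac1n\|Y-\X\beta\|_2^2+2\lambda_0\|\beta\|_1,\qquad
\frac1n\|X_j-\X_{-j}\gamma\|_2^2+2\lambda_j\|\gamma\|_1 .
\end{equation}
Let $\wh C$ have unit diagonal and off-diagonal entries $-\wh\gamma_{j,k}$. Put
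\[
\wh\tau_j^2=\frac1n\|X_j-\X_{-j}\wh\gamma_j\|_2^2+\lambda_j\|\wh\gamma_j\|_1,\qquad
\wh T^2=\diag(\wh\tau_j^2),\qquad \wh\Theta=\wh T^{-2}\wh C,\qquad \wh\Sigma=\frac{\X^\top\X}{n}.
\]
The desparsified estimator $\wh b=\wh\beta+\wh\Theta\X^\top(Y-\X\wh\beta)/n$ satisfies
\begin{equation}\label{eq:decomp}
\sqrt n(\wh b-\beta^0)=\wh\Theta\X^\top\eps/\sqrt n-\Delta,\qquad
\Delta=\sqrt n(\wh\Theta\wh\Sigma-I_p)(\wh\beta-\beta^0).
\end{equation}
This identity holds for any choice of $\wh\beta$ and $\wh\Theta$.

\subsection{The Statistic and its Critical Value}

Let $H=R\wh\Theta\wh\Sigma\wh\Theta^\top R^\top$, and let $r_n$ be its rank. Given $\varpi\in(0,1)$, which may depend on $\X$, the ridge parameter $\theta$ is the $\lceil\varpi r_n\rceil$th largest eigenvalue of $H$. Let $a_1,\dots,a_n\in\mathbb R^r$ be the columns of $(H+\theta I_r)^{-1/2}R\wh\Theta\X^\top/\sqrt n$, and set
\[
P_{ij}=a_i^\top a_j,\qquad K=\tr P,\qquad p_n=\max_iP_{ii},\qquad \wh\sigma_i^2=(Y-\X\wh\beta)_i^2 .
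\]
LMTW write $P_\theta$ and $K_\theta$ for $P$ and $K$. The nonzero eigenvalues of $P$ are $\mu/(\mu+\theta)$, where $\mu$ runs over those of $H$. All are below one, and at least $\lceil\varpi r_n\rceil$ of them are $1/2$ or more. Hence, whenever $r_n\ge1$,
\begin{equation}\label{eq:P}
\sum_jP_{ij}^2\le P_{ii},\qquad \tfrac12\le K\le r_n\le r,\qquad \|P\|_F^2\ge\varpi K/4 .
\end{equation}
The matrices on which the proof turns are
\[
V=\sum_i\sigma_i^2a_ia_i^\top,\qquad \wh V=\sum_i\wh\sigma_i^2a_ia_i^\top .
\]
At level $\alpha\in(0,1)$, the test rejects when $\wh Q(q)>\mathcal C_\alpha$, where
\begin{gather*}
\wh Q(q)=\frac{N}{\tr\wh V},\qquad N=n(R\wh b-q)^\top(H+\theta I_r)^{-1}(R\wh b-q),\\
\mathcal C_\alpha=1+\frac{\sqrt{K\wh\Phi}}{\tr\wh V}\cdot\frac{q_{1-\alpha}-1}{\sqrt{2\sum_k\widetilde w_k^2}},\qquad
\wh\Phi=\frac2K\sum_{i\ne j}P_{ij}^2\wh\sigma_i^2\wh\sigma_j^2 .
\end{gather*}
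Here the $\widetilde w_k$ are the eigenvalues of $\wh V/\tr\wh V$. The number $q_{1-\alpha}$ is the $(1-\alpha)$-quantile, given the data, of $\sum_k\widetilde w_k\chi^2_{1,k}$ with independent $\chi_1^2$ variables.

These are the weights of LMTW. With $M=(H+\theta I_r)^{-1}$ and $W=R\wh\Theta\X^\top\diag(\wh\sigma_i^2)\X\wh\Theta^\top R^\top/n$, they use the matrix $W^{1/2}MW^{1/2}$, which has the same eigenvalues as $\wh V=M^{1/2}WM^{1/2}$.

\subsection{Reformulation of the Rejection Rule}

For a nonzero symmetric matrix $B$ and a standard normal vector $Z$ independent of the data, let
\[
\Gamma(B)=\frac{Z^\top BZ-\tr B}{\sqrt2\,\|B\|_F},
\]
and let $F_B$ be its distribution function with $B$ held fixed. Diagonalizing $\wh V$ shows that the last fraction in $\mathcal C_\alpha$ is the $(1-\alpha)$-quantile $\wh c$ of $F_{\wh V}$. So when $\wh\Phi>0$, the test rejects exactly if
\begin{equation}\label{eq:rule}
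\wh S:=\frac{N-\tr\wh V}{\sqrt{K\wh\Phi}}>\wh c .
\end{equation}
We put $\wh S=0$ if $\wh\Phi=0$. The plan is to compare both the law of $\wh S$ and $F_{\wh V}$ with $F_V$.

\section{Approximation of Quadratic Forms}\label{sec:quad}

\begin{ass}\label{ass:err}
Given $\X$, the errors $\eps_i$ are independent with mean zero, variances $\sigma_i^2\ge\cl$, and $\E[\eps_i^4\mid\X]\le\cu$.
\end{ass}

This is Assumption 1.1--1.3 of LMTW with the weakest moment order they allow. In this section $\X$ is held fixed, and $\mathcal E_i\sim\mathcal N(0,\sigma_i^2)$ are independent. The distance between the laws of two random variables is measured by
\[
\D(S,S')=\sup\bigl\{|\E f(S)-\E f(S')|:\ f\in C^3(\mathbb R),\ \|f^{(k)}\|_\infty\le1\text{ for }0\le k\le3\bigr\}.
\]
It obeys the triangle inequality, and $\D(S,S')\le\E\min(2,|S-S'|)$.

\begin{prop}\label{prop:quad}
Let $B$ and $B'$ be nonzero symmetric matrices of the same size.
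\begin{enumerate}
\item[(a)] For all $y\in\mathbb R$ and $\ell>0$, $\Prob(|\Gamma(B)-y|\le\ell)\lesssim\sqrt\ell$. Consequently $F_B$ is continuous, and every random variable $S$ satisfies
\[
\sup_y|\Prob(S\le y)-F_B(y)|\lesssim\D(S,\Gamma(B))^{1/7}.
\]
\item[(b)] $\D(\Gamma(B'),\Gamma(B))\le2\|B'-B\|_F/\|B\|_F$.
\item[(c)] If $B$ is $n\times n$ with zero diagonal and Assumption~\ref{ass:err} holds, then
\[
\D(\eps^\top B\eps,\mathcal E^\top B\mathcal E)\lesssim\sum_i\Bigl(\sum_jB_{ij}^2\Bigr)^{3/2}.
\]
\end{enumerate}
The constants in (a) are absolute, and the constant in (c) depends only on $\cu$.
\end{prop}

\begin{rem}
The proposition also yields the strong approximation in Theorem 3.1 of LMTW, although we do not need it. Let $P$ be any symmetric matrix with trace $K$ and largest diagonal entry $p_n$, such that $\sum_jP_{ij}^2\le P_{ii}$ and $\sum_{i\ne j}P_{ij}^2\gtrsim K$. Scale its off-diagonal form to unit variance. Parts (c) and (a) bound the Kolmogorov distance between the forms in $\eps$ and in $\mathcal E$ by a multiple of $(p_n/K)^{1/14}$. On this scale the diagonal sums have equal means and variances $O(p_n)$. By Chebyshev's inequality and (a), restoring them costs $O(\sqrt\ell+p_n/\ell^2)$ for any $\ell>0$. These are the two bounds of that theorem, with its parameter $\zeta$ equal to zero.
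\end{rem}

\section{Asymptotic Theory}\label{sec:theory}

Let $\Lambda_n$ be classes of DGPs that satisfy $H_0$. The conclusion of each theorem below is
\begin{equation}\label{eq:size}
\lim_{n\to\infty}\ \sup_{\Prob\in\Lambda_n}\bigl|\Prob\bigl(\wh Q(q)>\mathcal C_\alpha\bigr)-\alpha\bigr|=0 .
\end{equation}

\subsection{Fixed Design}

The proof of the first theorem conditions on $\X$, so it costs nothing to let $\X$ be random as well.

\begin{thm}\label{thm:fixed}
Let $\X$ be fixed or random, let $\wh\beta$ be any estimator, and let $\wh\Theta$ be any function of $\X$. Then \eqref{eq:size} holds if, uniformly over $\Lambda_n$,
\begin{enumerate}
\item Assumption~\ref{ass:err} holds and $\|R\|_2^2\le\cu$;
\item $p_n\bigl(1+\|\X(\wh\beta-\beta^0)\|_2^2\bigr)=o_\Prob(1)$ and $\sqrt m\,\|\Delta\|_\infty=o_\Prob(1)$;
\item w.p.a.1, $r_n\ge1$, $\theta\gtrsim1$ and $\varpi\gtrsim1$.
\end{enumerate}
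\end{thm}

\begin{rem}
This contains Theorem 4.1 of LMTW. They assume $p_n=O(K/n)$, $r=o(n)$ and $r\|\X(\wh\beta-\beta^0)\|_2^2=o_\Prob(n)$, which give the first half of condition 2 because $K\le r$. The other conditions above are among theirs. Their restriction on $\|\X(\wh\beta-\beta^0)\|_\infty$ and their lower bound on $\sum_{i\ne j}P_{ij}^2/K$ are not needed.
\end{rem}

\subsection{Random Design}

Let $\Sigma=\E\wh\Sigma$ and $\Theta=\Sigma^{-1}$. Let $\gamma_j$ minimize $\E\|X_j-\X_{-j}\gamma\|_2^2$, and put $\eta_j=X_j-\X_{-j}\gamma_j$. Let $s_0$ be the number of nonzero entries of $\beta^0$, and $s_0^*$ the largest number of nonzero off-diagonal entries in a row of $\Theta$; each is replaced by one if it vanishes. Write
\[
L=\log(np),\qquad \rho=\sqrt{L/n}.
\]

\begin{ass}\label{ass:rand}\leavevmode
\begin{enumerate}
\item Assumption~\ref{ass:err} holds, the $n$ rows of $[\X,\eps]$ are independent, and $p_ns_0L=o_\Prob(1)$.
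\item $\|R\|_2^2\le\cu$ and $\tr(R\Theta R^\top)\ge\cl\,r$.
\item $\lambda_{\min}(\Sigma)\ge\cl$. For a fixed $\nu\in(0,2]$ and all $i,j$, $\E\exp(|X_{ij}/\cu|^\nu)\le2$ and $\E\,\eta_j(i)^4\le\cu$.
\item $\max\{s_0^*L^{4/\nu},\ m^2s_0^*L,\ ms_0^2L^2\}=o(n)$.
\end{enumerate}
\end{ass}

LMTW ask that the tuning parameters be suitably chosen. We make the choice explicit. Let $\varpi^*=\tr H/(r_n\|H\|_2)\in(0,1]$. We take nonrandom penalties and require
\begin{equation}\label{eq:tuning}
A_0\rho\le\lambda_j\lesssim\rho\quad(0\le j\le p),\qquad
c_0\varpi^*\le\varpi\le(1-c_0)\varpi^*\quad\text{w.p.a.1}.
\end{equation}
Here $c_0\in(0,1/2]$ is any constant, and $A_0$ is a large constant depending only on $\nu$, $\cl$ and $\cu$.

\begin{thm}[Main theorem]\label{thm:random}
Let $\wh\beta$ and $\wh\Theta$ be obtained from \eqref{eq:lasso}. If Assumption~\ref{ass:rand} and \eqref{eq:tuning} hold uniformly over $\Lambda_n$, then \eqref{eq:size} holds.
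\end{thm}

\begin{rem}
This contains Theorem 4.2 of LMTW, where independence of the observations is understood as mutual independence, as their proof requires. Their leverage condition $p_n=O_\Prob(K/n)$ gives $p_ns_0L=O_\Prob(ms_0L/n)=o_\Prob(1)$, and their rate condition (1) implies Assumption~\ref{ass:rand}.4. Their rate conditions (2) and (3) are not needed, and neither is $(s_0^*)^2L=o(n)$.

The proof shows that $\varpi^*\gtrsim1$ w.p.a.1. Therefore \eqref{eq:tuning} admits every sufficiently small constant $\varpi$. It also admits the data-driven rule of LMTW, which is a fixed fraction of $\varpi^*$.
\end{rem}

\subsection{Extension to Conservative LASSO}

The conservative LASSO of \citet{CaK} solves each problem in \eqref{eq:lasso} a second time. In problem $j$, $0\le j\le p$, the $k$th term of the $\ell_1$ norm receives the weight
\[
\lambda_{{\rm prec},j}\big/\max\bigl(\lambda_{{\rm prec},j},\,|k\text{th first-stage coefficient}|\bigr)\in(0,1].
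\]
The same weighted norm is used in $\wh\tau_j^2$. The following result contains Theorem 4.3 of LMTW.

\begin{thm}\label{thm:cons}
In addition to the hypotheses of Theorem~\ref{thm:random}, let $s_0^*\lesssim1$, and let $\lambda_{{\rm prec},j}\ge A_1\rho$ for $0\le j\le p$ with a sufficiently large constant $A_1$. Then \eqref{eq:size} holds when all quantities are computed from the conservative LASSO.
\end{thm}

\section{Conclusion}\label{sec:concl}

The test has the right size because $\wh S$ and $\Gamma(\wh V)$ are both close in law to $\Gamma(V)$, and the laws of the variables $\Gamma(B)$ share one modulus of continuity. Whether $\Gamma(V)$ resembles a chi-square mixture or a normal variable never has to be decided. For random designs, the remainder and ridge conditions are deterministic consequences of one entrywise concentration event. As in LMTW, the leverage condition is assumed, and the theory does not cover penalties selected by an information criterion.

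\begin{thebibliography}{99}\small

\bibitem[Anatolyev and S{\o}lvsten(2023)]{AS}
Anatolyev, S. and M. S{\o}lvsten (2023). Testing many restrictions under heteroskedasticity. \emph{Journal of Econometrics} 236. arXiv:2003.07320.

\bibitem[Bakhshizadeh et~al.(2020)]{BMP}
Bakhshizadeh, M., A. Maleki, and V. H. de la Pe\~na (2020). Sharp concentration results for heavy-tailed distributions. arXiv:2003.13819.

\bibitem[Beran(1987)]{Beran}
Beran, R. (1987). Prepivoting to reduce level error of confidence sets. \emph{Biometrika} 74, 457--468.

\bibitem[B\"uhlmann and van de Geer(2011)]{BvdG}
B\"uhlmann, P. and S. van de Geer (2011). \emph{Statistics for High-Dimensional Data}. Springer.

\bibitem[Cai et~al.(2011)]{CLL}
Cai, T., W. Liu, and X. Luo (2011). A constrained $\ell_1$ minimization approach to sparse precision matrix estimation. \emph{Journal of the American Statistical Association} 106, 594--607.

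\bibitem[Caner and Kock(2018)]{CaK}
Caner, M. and A. B. Kock (2018). Asymptotically honest confidence regions for high dimensional parameters by the desparsified conservative Lasso. \emph{Journal of Econometrics} 203, 143--168.

\bibitem[Carbery and Wright(2001)]{CW}
Carbery, A. and J. Wright (2001). Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\mathbb R^n$. \emph{Mathematical Research Letters} 8, 233--248.

\bibitem[Choudhary and Kuchibhotla(2026)]{ChK}
Choudhary, A. and A. K. Kuchibhotla (2026). On the L\'evy concentration function of Gaussian quadratic forms with applications to second order U-statistics. arXiv:2606.25441.

\bibitem[Dov\`{\i} et~al.(2024)]{DKM}
Dov\`{\i}, M.-S., A. B. Kock, and S. Mavroeidis (2024). A ridge-regularized jackknifed Anderson--Rubin test. \emph{Journal of Business and Economic Statistics} 42, 1083--1094.

\bibitem[Javanmard and Montanari(2014)]{JM}
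Javanmard, A. and A. Montanari (2014). Confidence intervals and hypothesis testing for high-dimensional regression. \emph{Journal of Machine Learning Research} 15, 2869--2909.

\bibitem[Kuchibhotla and Chakrabortty(2022)]{KC}
Kuchibhotla, A. K. and A. Chakrabortty (2022). Moving beyond sub-Gaussianity in high-dimensional statistics: Applications in covariance estimation and linear regression. \emph{Information and Inference} 11, 1389--1456.

\bibitem[Lim et~al.(2026)]{LMTW}
Lim, D., P. Min, J. H. W. Tan, and J. Wei (2026). Honest inference for high-dimensional linear models. arXiv:2610.16503.

\bibitem[Lim et~al.(2024)]{LWZ}
Lim, D., W. Wang, and Y. Zhang (2024). A dimension-agnostic bootstrap Anderson--Rubin test for instrumental variable regressions. arXiv:2412.01603.

\bibitem[Mossel et~al.(2010)]{MOO}
Mossel, E., R. O'Donnell, and K. Oleszkiewicz (2010). Noise stability of functions with low influences: Invariance and optimality. \emph{Annals of Mathematics} 171, 295--341.

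\bibitem[Rotar'(1973)]{Rotar}
Rotar', V. I. (1973). Some limit theorems for polynomials of second order. \emph{Teoriya Veroyatnostei i ee Primeneniya} 18, 527--534.

\bibitem[Rudelson and Vershynin(2015)]{RV}
Rudelson, M. and R. Vershynin (2015). Small ball probabilities for linear images of high-dimensional distributions. \emph{International Mathematics Research Notices} 2015, 9594--9617.

\bibitem[van de Geer et~al.(2014)]{VBRD}
van de Geer, S., P. B\"uhlmann, Y. Ritov, and R. Dezeure (2014). On asymptotically optimal confidence regions and tests for high-dimensional models. \emph{Annals of Statistics} 42, 1166--1202.

\bibitem[Voltarelli and Oliveira(2026)]{VO}
Voltarelli, L. and R. I. Oliveira (2026). Debiasing the Lasso under weaker tail assumptions. arXiv:2608.04800.

\bibitem[Wang and Xu(2022)]{WX}
Wang, R. and W. Xu (2022). An approximate randomization test for high-dimensional two-sample Behrens--Fisher problem under arbitrary covariances. arXiv:2108.01860.

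\bibitem[Xu et~al.(2014)]{XZW}
Xu, M., D. Zhang, and W. B. Wu (2014). $L^2$ asymptotics for high-dimensional data. arXiv:1405.7244.

\bibitem[Zhang and Zhang(2014)]{ZZ}
Zhang, C.-H. and S. S. Zhang (2014). Confidence intervals for low dimensional parameters in high dimensional linear models. \emph{Journal of the Royal Statistical Society, Series B} 76, 217--242.

\end{thebibliography}

\appendix

\section{Concentration for Sub-Weibull Designs}\label{app:conc}

Assumption~\ref{ass:rand} is in force in Appendices~\ref{app:conc}--\ref{app:node}, although its condition on $p_n$ is not used there. Let $\Theta_j$ be the $j$th column of $\Theta$. We have $\|\Theta_j\|_2\le1/\cl$. The tail condition gives $\Sigma_{jj}\lesssim1$, and Cauchy--Schwarz gives $\Theta_{jj}\Sigma_{jj}\ge1$. The normal equations for $\gamma_j$ are solved by $\gamma_{j,k}=-\Theta_{kj}/\Theta_{jj}$. Therefore
\begin{equation}\label{eq:pop}
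\Theta_{jj}\asymp1,\qquad \|\Theta_j\|_1+\|\gamma_j\|_1\lesssim\sqrt{s_0^*},\qquad \eta_j=\X\Theta_j/\Theta_{jj}.
\end{equation}

\begin{lem}\label{lem:conc}
For a constant $A=A(\nu,\cl,\cu)$, the event
\[
\mathcal A_n=\Bigl\{\max\bigl(\|\wh\Sigma-\Sigma\|_{\max},\ \|\Theta\wh\Sigma-I_p\|_{\max},\ \|\X^\top\eps/n\|_\infty\bigr)\le A\rho\Bigr\}
\]
has probability tending to one.
\end{lem}

\begin{proof}[Proof of Lemma~\ref{lem:conc}]
Let $U=[\X,\X\Theta,\eps]$, so that the maximum in $\mathcal A_n$ equals $\|U^\top\X-\E U^\top\X\|_{\max}/n$. The rows of $U$ are independent, and $\E U_{ij}^4\lesssim1$ by \eqref{eq:pop}.

By a union bound, $\|\X\|_{\max}\le\cu(2L)^{1/\nu}$ outside an event of probability at most $2/(np)$. Also $\|\eps\|_\infty=O_\Prob(n^{1/4})$, so $\|U\|_{\max}=O_\Prob(\sqrt{s_0^*}L^{1/\nu}+n^{1/4})$. Hence
\[
\rho\,\|U\|_{\max}\|\X\|_{\max}^{1-\nu/2}
=O_\Prob\Bigl((s_0^*L^{4/\nu}/n)^{1/2}+(L^{4/\nu}/n)^{1/4}\Bigr)=o_\Prob(1).
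\]
It follows that the event $\mathcal B_n=\{\rho|U_{ij}X_{ik}|\le|X_{ik}|^{\nu/2}\text{ for all }i,j,k\}$ holds w.p.a.1.

For $z\in\mathbb R$ and $w\ge0$,
\[
e^z\,\mathbf 1\{z\le w\}\le1+z+z^2e^w .
\]
This follows from Taylor's formula if $z\le w$, and the right side is positive if $z>w$. Fix $j$, $k$ and a sign, and take $z_i=\pm\rho U_{ij}X_{ik}$ and $w_i=|X_{ik}|^{\nu/2}$. Since $x^4\exp(2|x|^{\nu/2})\lesssim\exp(|x/\cu|^\nu)$, Cauchy--Schwarz gives $\E[z_i^2e^{w_i}]\le C\rho^2$ for a constant $C$. Thus
\[
\E\bigl[e^{z_i}\mathbf 1\{z_i\le w_i\}\bigr]\le\exp(\E z_i+C\rho^2).
\]
On $\mathcal B_n$ all the indicators equal one. Markov's inequality, independence and $n\rho^2=L$ now give
\[
\Prob\Bigl(\mathcal B_n,\ \sum_i(z_i-\E z_i)>An\rho^2\Bigr)\le e^{-(A-C)L}.
\]
Take $A=C+2$ and sum over the at most $6p^2$ choices of $j$, $k$ and the sign. This yields $\Prob(\mathcal B_n\setminus\mathcal A_n)\le6/n^2$.
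\end{proof}

\section{Auxiliary Lemma for LASSO Estimation}\label{app:lasso}

\begin{lem}\label{lem:lasso}
Let $\X_J$ consist of some columns of $\X$, and let $y=\X_J\phi+\xi$ with $\|\X_J^\top\xi/n\|_\infty\le\lambda/2$, where $\lambda>0$. Let $w_k\in[0,1]$, with $w_k=1$ whenever $\phi_k=0$. Let $\wh\phi$ minimize $\|y-\X_Jx\|_2^2/n+2\lambda\sum_kw_k|x_k|$, and put $u=\wh\phi-\phi$.
\begin{enumerate}
\item[(a)] If all weights equal one, then $\|\wh\phi\|_1\le3\|\phi\|_1$.
\item[(b)] If $\phi$ has at most $s$ nonzero entries, where $s\ge1$ and $32As\rho\le\cl$, then on $\mathcal A_n$
\[
\|u\|_1\lesssim s\lambda,\qquad \|\X_Ju\|_2^2/n\lesssim s\lambda^2 .
\]
\end{enumerate}
\end{lem}

\begin{proof}[Proof of Lemma~\ref{lem:lasso}]
Comparing the objective at $\wh\phi$ and at $\phi$ gives
\[
0\le\|\X_Ju\|_2^2/n\le\lambda\|u\|_1+2\lambda\sum_kw_k(|\phi_k|-|\wh\phi_k|).
\]
Part (a) follows from $\|u\|_1\le\|\wh\phi\|_1+\|\phi\|_1$.

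For (b), let $J_0$ be the support of $\phi$. The sum is at most $2\|u_{J_0}\|_1-\|u\|_1$, so
\[
0\le\|\X_Ju\|_2^2/n\le\lambda(4\|u_{J_0}\|_1-\|u\|_1)\le3\lambda\|u\|_1 .
\]
In particular $\|u\|_1\le4\sqrt s\,\|u\|_2$. On $\mathcal A_n$ this gives
\[
\|\X_Ju\|_2^2/n\ge\cl\|u\|_2^2-A\rho\|u\|_1^2\ge\cl\|u\|_1^2/(32s).
\]
The last two displays imply both bounds.
\end{proof}

\section{Auxiliary Lemma for Node-wise LASSO Estimation}\label{app:node}

\begin{lem}\label{lem:node}
Let $\wh\Theta$ come from node-wise regressions with weights $w_{j,k}\in[0,1]$ and penalties $\lambda_j\lesssim\rho$. Suppose that $\mathcal A_n$ holds and $\max_j\|\wh\gamma_j\|_1\lesssim\sqrt{s_0^*}$. Then, for large $n$,
\[
\|\wh\Theta\wh\Sigma-I_p\|_{\max}\lesssim\rho,\qquad
\|\wh\Theta\wh\Sigma\wh\Theta^\top-\Theta\|_{\max}\lesssim\rho\sqrt{s_0^*}.
\]
\end{lem}

\begin{proof}[Proof of Lemma~\ref{lem:node}]
For $k\ne j$, the first-order conditions say that
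\[
(\wh C\wh\Sigma)_{jk}=(X_j-\X_{-j}\wh\gamma_j)^\top X_k/n
\]
equals $\lambda_jw_{j,k}$ times a subgradient of $|\cdot|$ at $\wh\gamma_{j,k}$. Multiplying by $\wh\gamma_{j,k}$, summing over $k$ and adding $\|X_j-\X_{-j}\wh\gamma_j\|_2^2/n$ gives $(\wh C\wh\Sigma)_{jj}=\wh\tau_j^2$. Hence $\|\wh C\wh\Sigma-\wh T^2\|_{\max}\lesssim\rho$. Now consider the identity
\[
\wh C-\wh T^2\Theta=(\wh C\wh\Sigma-\wh T^2)\Theta-\wh C(\wh\Sigma\Theta-I_p).
\]
Both brackets have entries $O(\rho)$. The columns of $\Theta$ and the rows of $\wh C$ have $\ell_1$ norms $O(\sqrt{s_0^*})$. So every entry on the left is $O(\rho\sqrt{s_0^*})=o(1)$.

The diagonal entries are $1-\wh\tau_j^2\Theta_{jj}$, whence $\min_j\wh\tau_j^2\gtrsim1$. Dividing row $j$ by $\wh\tau_j^2$ in the preceding bounds gives
\[
\|\wh\Theta\wh\Sigma-I_p\|_{\max}\lesssim\rho,\qquad \|\wh\Theta-\Theta\|_{\max}\lesssim\rho\sqrt{s_0^*},
\]
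and shows that the rows of $\wh\Theta$ have $\ell_1$ norms $O(\sqrt{s_0^*})$. The second claim follows from
\[
\wh\Theta\wh\Sigma\wh\Theta^\top-\Theta=(\wh\Theta\wh\Sigma-I_p)\wh\Theta^\top+(\wh\Theta-\Theta)^\top.\qedhere
\]
\end{proof}

\section{Consistency of Auxiliary Estimators}\label{app:aux}

Here and in Appendix~\ref{app:fixed} we assume only the hypotheses of Theorem~\ref{thm:fixed}. We work on the event in its condition 3, which depends only on $\X$ and holds w.p.a.1. Let $v=\|V\|_F$. By \eqref{eq:P},
\begin{equation}\label{eq:v}
v^2=\sum_{i,j}P_{ij}^2\sigma_i^2\sigma_j^2\gtrsim K\ge\tfrac12 .
\end{equation}
Define $S=\sum_{i\ne j}P_{ij}\eps_i\eps_j/(\sqrt2\,v)$, and note that $\E[S^2\mid\X]\le1$.

\begin{lem}\label{lem:aux}
$\|\wh V-V\|_F=o_\Prob(v)$, $\ K\wh\Phi=2v^2(1+o_\Prob(1))$, and $\ \wh S=S+o_\Prob(1)$.
\end{lem}

\begin{proof}[Proof of Lemma~\ref{lem:aux}]
Let $z=\sum_ia_i\eps_i$. Since $\|a_ia_i^\top\|_F=P_{ii}$, conditional independence and \eqref{eq:v} give
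\begin{gather*}
\E\Bigl[\|z\|_2^2+\sum_iP_{ii}\eps_i^2\Bigm|\X\Bigr]\lesssim K\lesssim v^2,\\
\E\Bigl[\Bigl\|\sum_i(\eps_i^2-\sigma_i^2)a_ia_i^\top\Bigr\|_F^2+\sum_iP_{ii}^2\eps_i^4\Bigm|\X\Bigr]\lesssim\sum_iP_{ii}^2\lesssim p_nv^2 .
\end{gather*}
By the conditional Markov inequality, the quantities in brackets are $O_\Prob(v^2)$ and $o_\Prob(v^2)$ respectively.

Let $d=\X(\wh\beta-\beta^0)$, so that $\wh\sigma_i^2=(\eps_i-d_i)^2$. Cauchy--Schwarz and condition 2 give the only bound on the residuals that we need:
\[
e_n:=\sum_iP_{ii}|\wh\sigma_i^2-\eps_i^2|
\le p_n\|d\|_2^2+2\bigl(p_n\|d\|_2^2\bigr)^{1/2}\Bigl(\sum_iP_{ii}\eps_i^2\Bigr)^{1/2}=o_\Prob(v).
\]
By the triangle inequality,
\[
\|\wh V-V\|_F\le e_n+\Bigl\|\sum_i(\eps_i^2-\sigma_i^2)a_ia_i^\top\Bigr\|_F,\qquad
\Bigl(\sum_iP_{ii}^2\wh\sigma_i^4\Bigr)^{1/2}\le e_n+\Bigl(\sum_iP_{ii}^2\eps_i^4\Bigr)^{1/2}.
\]
Both right sides are $o_\Prob(v)$. This proves the first claim. It also proves the second, because $K\wh\Phi=2\|\wh V\|_F^2-2\sum_iP_{ii}^2\wh\sigma_i^4$.

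Under $H_0$, \eqref{eq:decomp} gives $N=\|z-\delta\|_2^2$ with $\delta=(H+\theta I_r)^{-1/2}R\Delta$. Here $\|\delta\|_2^2\le\cu\,m\|\Delta\|_\infty^2/\theta=o_\Prob(1)$. Therefore
\[
\bigl|N-\tr\wh V-\sqrt2\,vS\bigr|\le e_n+2\|z\|_2\|\delta\|_2+\|\delta\|_2^2=o_\Prob(v).
\]
The third claim follows from the second and $S=O_\Prob(1)$.
\end{proof}

\begin{rem}
The same proof covers the adjusted estimator $\widetilde\Phi=\wh\Phi+K^{-1}\sum_iP_{ii}^2\wh\sigma_i^4$ of LMTW. All three theorems therefore hold with $\widetilde\Phi$ in place of $\wh\Phi$.
\end{rem}

\section{Proofs of Main Results}\label{app:main}

\subsection{Proof of Proposition~\ref{prop:quad}}

(a) Let $w_k$ be the eigenvalues of $B/\|B\|_F$, so that $\sum_kw_k^2=1$. Then $\Gamma(B)$ has the law of $\sum_kw_k(Z_k^2-1)/\sqrt2$, and
\[
\bigl|\E e^{\mathrm{i}t\Gamma(B)}\bigr|=\prod_k(1+2t^2w_k^2)^{-1/4}\le(1+2t^2)^{-1/4}\le|t|^{-1/2}.
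\]
With an independent standard normal variable $g$,
\[
e^{-1/2}\,\Prob(|\Gamma(B)-y|\le\ell)\le\E e^{-(\Gamma(B)-y)^2/(2\ell^2)}
=\E e^{\mathrm{i}g(\Gamma(B)-y)/\ell}\le\sqrt\ell\;\E|g|^{-1/2}.
\]
The last expectation is finite, which proves the first claim.

For $0<\ell\le1$, choose a smooth $f$ with $\mathbf 1_{(-\infty,y]}\le f\le\mathbf 1_{(-\infty,y+\ell]}$ whose first three derivatives are $O(\ell^{-3})$. Writing $\D=\D(S,\Gamma(B))\le2$, we get
\[
\Prob(S\le y)\le\E f(S)\le F_B(y+\ell)+O(\D\ell^{-3})\le F_B(y)+O(\sqrt\ell+\D\ell^{-3}).
\]
Shifting $f$ to the left by $\ell$ gives the matching lower bound. Take $\ell=(\D/2)^{2/7}$, or let $\ell\to0$ if $\D=0$.

(b) For symmetric $M$, diagonalization gives $\E(Z^\top MZ-\tr M)^2=2\|M\|_F^2$. Using the same $Z$ in both forms,
\[
\bigl(\E|\Gamma(B')-\Gamma(B)|^2\bigr)^{1/2}
=\Bigl\|\frac{B'}{\|B'\|_F}-\frac{B}{\|B\|_F}\Bigr\|_F\le\frac{2\|B'-B\|_F}{\|B\|_F}.
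\]

(c) Take $\mathcal E$ independent of $\eps$, and replace the coordinates of $\eps$ by those of $\mathcal E$ one at a time. At step $i$, let $x$ be the current vector. As $B_{ii}=0$, we can write $x^\top Bx=\xi_0+x_i\xi_1$, where $\xi_1=2\sum_jB_{ij}x_j$ and $(\xi_0,\xi_1)$ is independent of $(\eps_i,\mathcal E_i)$.

Expand a test function around $\xi_0$ to second order. The first two moments of $\eps_i$ and $\mathcal E_i$ agree, so the step changes its expectation by at most $\frac16(\E|\eps_i|^3+\E|\mathcal E_i|^3)\,\E|\xi_1|^3$. The $x_j$ are independent and centered with bounded fourth moments, so $\E\xi_1^4\lesssim(\sum_jB_{ij}^2)^2$. Use $\E|\xi_1|^3\le(\E\xi_1^4)^{3/4}$ and sum over $i$.\qed

\subsection{Proof of Theorem~\ref{thm:fixed}}\label{app:fixed}

It suffices to show that the rejection probability tends to $\alpha$ along an arbitrary sequence of DGPs from $\Lambda_n$.

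\medskip\noindent\emph{Step 1: the statistic.} In this step all laws are conditional on $\X$. Let $S'$ be $S$ with $\mathcal E$ in place of $\eps$. By Proposition~\ref{prop:quad}(c), \eqref{eq:P} and \eqref{eq:v},
\[
\D(S,S')\lesssim v^{-3}\sum_iP_{ii}^{3/2}\le v^{-3}K\sqrt{p_n}\lesssim\sqrt{p_n}.
\]
Since $\sum_ia_i\mathcal E_i\sim\mathcal N(0,V)$, the variable $\Gamma(V)$ has the law of
\[
\frac{\|\sum_ia_i\mathcal E_i\|_2^2-\tr V}{\sqrt2\,v}=S'+\frac{\sum_iP_{ii}(\mathcal E_i^2-\sigma_i^2)}{\sqrt2\,v}.
\]
The last term has second moment $O(p_n)$, so $\D(S',\Gamma(V))\lesssim\sqrt{p_n}$. Finally, $\D(\wh S,S)\le\E[\min(2,|\wh S-S|)\mid\X]$, and the mean of this bound tends to zero by Lemma~\ref{lem:aux}. Thus $\D(\wh S,\Gamma(V))=o_\Prob(1)$, and Proposition~\ref{prop:quad}(a) gives
\[
\sup_y\bigl|\Prob(\wh S\le y\mid\X)-F_V(y)\bigr|=o_\Prob(1).
\]
For $t\in(0,1)$, let $y_t$ be the largest solution of $F_V(y)=t$. It exists because $F_V$ is continuous, and it depends only on $\X$. Then $\{F_V(\wh S)\le t\}=\{\wh S\le y_t\}$. By bounded convergence, the unconditional probability of this event tends to $t$. So $F_V(\wh S)$ converges in law to the uniform distribution on $[0,1]$.

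\medskip\noindent\emph{Step 2: the critical value.} Lemma~\ref{lem:aux} and parts (b) and (a) of Proposition~\ref{prop:quad} give $\sup_y|F_{\wh V}(y)-F_V(y)|=o_\Prob(1)$. Since $F_{\wh V}(\wh c)=1-\alpha$, it follows that $F_V(\wh c)=1-\alpha+o_\Prob(1)$.

\medskip\noindent\emph{Step 3: the size.} By Slutsky's lemma, $F_V(\wh S)-F_V(\wh c)$ converges in law to the uniform distribution on $[\alpha-1,\alpha]$. By monotonicity,
\[
\{F_V(\wh S)>F_V(\wh c)\}\subseteq\{\wh S>\wh c\}\subseteq\{F_V(\wh S)\ge F_V(\wh c)\}.
\]
The probabilities of both outer events tend to $\alpha$. As $\wh\Phi>0$ w.p.a.1, \eqref{eq:rule} completes the proof.\qed

\subsection{Proof of Theorem~\ref{thm:random}}\label{app:random}

We verify conditions 2 and 3 of Theorem~\ref{thm:fixed}; condition 1 is assumed. Let $n$ be large, and work on the event where $\mathcal A_n$ and \eqref{eq:tuning} hold. By Lemma~\ref{lem:conc}, this event holds w.p.a.1.

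\medskip\noindent\emph{Step 1: the regressions.} By \eqref{eq:pop}, the entries of $\X_{-j}^\top\eta_j/n$ are off-diagonal entries of $\wh\Sigma\Theta$ divided by $\Theta_{jj}\asymp1$. For $A_0$ large we thus have $\|\X_{-j}^\top\eta_j/n\|_\infty\le\lambda_j/2$ for all $j$, and also $\|\X^\top\eps/n\|_\infty\le\lambda_0/2$. Since $s_0\rho\to0$, Lemma~\ref{lem:lasso}(b) applies to the main regression. Lemma~\ref{lem:lasso}(a) applies to the node-wise ones. Hence
\begin{equation}\label{eq:three}
\|\wh\beta-\beta^0\|_1\lesssim s_0\rho,\qquad
\|\X(\wh\beta-\beta^0)\|_2^2\lesssim s_0L,\qquad
\max_j\|\wh\gamma_j\|_1\lesssim\sqrt{s_0^*}.
\end{equation}

\medskip\noindent\emph{Step 2: condition 2.} The first half follows from \eqref{eq:three} and $p_ns_0L=o_\Prob(1)$. For the second half, Lemma~\ref{lem:node} gives
\[
\sqrt m\,\|\Delta\|_\infty\le\sqrt{mn}\,\|\wh\Theta\wh\Sigma-I_p\|_{\max}\|\wh\beta-\beta^0\|_1\lesssim\sqrt{ms_0^2L^2/n}\to0 .
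\]

\medskip\noindent\emph{Step 3: condition 3.} At most $m$ columns of $R$ are nonzero, so Lemma~\ref{lem:node} also gives
\[
\|H-R\Theta R^\top\|_2\le\cu\,m\,\|\wh\Theta\wh\Sigma\wh\Theta^\top-\Theta\|_{\max}\lesssim\sqrt{m^2s_0^*L/n}\to0 .
\]
Therefore $\|H\|_2\lesssim1$ and $\tr H\gtrsim r$. In particular $r_n\ge1$ and $\varpi\ge c_0\varpi^*\gtrsim1$. At most $\varpi r_n$ eigenvalues of $H$ exceed $\theta$, so by \eqref{eq:tuning}
\[
\tr H\le\varpi r_n\|H\|_2+r_n\theta\le(1-c_0)\tr H+r\theta .
\]
Hence $\theta\ge c_0\tr H/r\gtrsim1$.\qed

\subsection{Proof of Theorem~\ref{thm:cons}}

Steps 2 and 3 of Appendix~\ref{app:random} use only \eqref{eq:three} and Lemma~\ref{lem:node}, which allows weights. It is therefore enough to prove \eqref{eq:three} on $\mathcal A_n$ for the second-stage estimators.

Let $u$ be the first-stage error in the main regression. The first-order conditions give $\|\wh\Sigma u\|_\infty\le\lambda_0+A\rho$. As $s_0^*\lesssim1$, \eqref{eq:pop} and \eqref{eq:three} yield
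\[
\|u\|_\infty=\|\Theta\wh\Sigma u-(\Theta\wh\Sigma-I_p)u\|_\infty\lesssim\rho+s_0\rho^2\lesssim\rho .
\]
For the first-stage node-wise regressions, Lemma~\ref{lem:lasso}(b) with $s=s_0^*$ gives $\|\wh\gamma_j-\gamma_j\|_1\lesssim\rho$.

So for $A_1$ large, every weight attached to a zero coefficient of $\beta^0$ or of $\gamma_j$ equals one. Lemma~\ref{lem:lasso}(b) then applies to all second-stage regressions. It gives the first two bounds in \eqref{eq:three} directly. It also bounds the $\ell_1$ norm of the $j$th node-wise estimator by $\|\gamma_j\|_1+O(\rho)\lesssim1$, which is the third.\qed

\end{document}
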